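# One-Sided Mutual Information Quantization is SSE-hard to Approximate within lg k − lg lg k − O(1) Bits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mumey and Gedeon showed that it is NP-hard to decide whether a quantization into $k$ classes can retain the full $\lg k$ bits of mutual information. Assuming the Small-Set Expansion (SSE) Hypothesis, we show that for fixed $k$ it is NP-hard to tell whether the best one-sided quantization retains at least $\lg k-\lg\lg k-O_\varepsilon(1)$ bits or at most $\varepsilon$ bits. The resulting additive error, $\lg k-\lg\lg k-O(1)$, is matched up to $O(1)$ bits by a randomized polynomial-time algorithm. Under the same hypothesis, joint quantization is hard to approximate within $\Omega(\lg k)$ bits. Without the hypothesis, we show that for every fixed $k\ge2$ both problems are NP-hard to approximate within any constant factor, on instances that carry little information.

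## 1 Introduction

Grouping the outcomes of one random variable so as to keep information about another is a basic task in the information bottleneck method [18], co-clustering [9] and receiver design [13]. The input is a rational joint distribution $p(x,y)$ on finite alphabets, and the quantity to be preserved is

$$I(X;Y)=\sum_{x,y}p(x,y)\lg\frac{p(x,y)}{p(x)p(y)}.$$

A *one-sided quantization* passes $Y$ through a stochastic map $q$, the *quantizer*, whose output $Y_N$ takes at most $N$ values. We write

$$\mathrm{OPT}_N=\max_q I(X;Y_N).\tag{1}$$

By convexity, a deterministic quantizer attains the maximum. A *joint quantization* also passes $X$, independently, through a quantizer with output $X_M$. By data processing [8],

$$0\le I(X_M;Y_N)\le I(X;Y_N)\le\lg N.\tag{2}$$

To *approximate within $a$ bits* means to find a quantization whose information is at least the optimum minus $a$. With $k$ classes, an error of $\lg k$ bits is trivially achievable.

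Mumey and Gedeon [14] proved both problems NP-hard for every $k\ge2$ by encoding PARTITION in a diagonal distribution. That result concerns exact optimization, and diagonal instances can be solved within $0.09$ bits [6]. For binary $X$, the one-sided problem is solvable in polynomial time [13]. Cicalese and Laber [7] showed that minimizing $H(X\mid Y_k)$ is APX-hard when $k$ is part of the input. Bruno and Vaccaro [5] proved the related information bottleneck NP-hard, with an inverse-polynomial additive gap. Bhatt et al. [3] bound how much information an optimal quantizer keeps.

We determine how much of the trivial error $\lg k$ an efficient algorithm can save. For one-sided quantization, assuming the SSE Hypothesis [16] and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the saving is $\lg\lg k\pm O(1)$ bits.

More precisely, let $k$ be a large constant and suppose that $\mathrm{OPT}_k\ge\lg k-\Delta$, where $4\le\Delta\le\lg k-2$. Under the same assumptions, the information that randomized polynomial time can guarantee is

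$$\Theta\!\left(2^{-\Delta}\lg k\right)$$

(Corollary 2.7). Thus each bit by which the optimum falls short of $\lg k$ halves the efficient guarantee, up to an overall constant.

For joint quantization, the SSE Hypothesis gives hardness within $\Omega(\lg k)$ bits, which is the largest possible order (Corollary 2.8). Theorem 2.9 does not use the hypothesis. It strengthens the hardness result of [14] to every constant factor, on instances whose information is inverse-polynomial.

## 2 Results

### 2.1 Bounds on the Information Kept by a Quantizer

Put $\psi(s)=s\ln s-s+1$. Elementary calculus gives

$$\psi(s)\le(s-1)^2\ \ (s\ge0),\qquad \psi(s)\ge\tfrac13(s-1)^2\ \ (0\le s\le2),\qquad \psi(s)>\tfrac13\ \ (s\ge2).\tag{3}$$

In Sections 2.1 and 2.2, measures of sets, densities, and norms and inner products of functions refer to the uniform probability measure. The relative entropy of a density $\lambda$ is $\mathrm{Ent}(\lambda)=\mathbb E\,\psi(\lambda)$.

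Our hard distributions have the following form. Let $T$ be a symmetric stochastic matrix on a finite set $\Omega$ of *items*. Fix $\theta\in(0,1]$ and integers $t\ge1$, $C\ge2$ and $r\ge1$, and put $R=Cr$. All random choices below are independent.

1. $Y$ is a sequence of $R$ uniform items.
2. $W_1,\dots,W_R$ is a uniformly random reordering of $Y$.
3. For each $i\le R-r$, form a list $L_i$ of $t$ uniform items. With probability $\theta$, overwrite a uniformly chosen entry by a sample from $T(W_i,\cdot)$. This sample is called the *copy* of $W_i$.
4. $X=(L_1,\dots,L_{R-r})$.

Both $X$ and $Y$ are uniformly distributed. The first lemma says that if $T$ spreads out small sets, then no quantizer with few classes can keep much information. Its chain-rule step is the usual tensorization argument for strong data processing inequalities, which originate in [1].

**Lemma 2.1** *Let $K\ge3$. Suppose that $\|T1_A\|^2\le\gamma/r$ for every $A\subseteq\Omega$ of measure at most $(3\ln K)/r$. Then every quantization of $Y$ into $N$ classes satisfies*

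$$I(X;Y_N)\le\frac{6\theta^2}{t}\lg N+\frac{C}{\ln2}\left(2K^2\gamma+\frac{N\ln K}{K}\right).$$

*Proof.* We measure information in nats and write $F=Y_N$. The lists $L_{<i}$ are produced from $W_{<i}$ using independent randomness. The chain rule and data processing therefore give

$$I(F;X)\le\sum_{i\le R-r}I(F,L_{<i};L_i)\le\sum_{i\le R-r}I(F,W_{<i};L_i).\tag{4}$$

Fix $i\le R-r$ and condition on $F=f$ and $W_{<i}=w$. Let $p=\Pr(F=f\mid W_{<i}=w)$, and let $\lambda_i$ be the conditional density of $W_i$.

By Bayes' rule, the conditional density of $(W_i,\dots,W_R)$ is at most $1/p$. Its relative entropy is thus at most $\ln(1/p)$. Because of the random reordering, each of these $R-i+1>r$ variables has conditional density $\lambda_i$. Relative entropy with respect to a product measure is superadditive, so

$$\lambda_i\le\frac1p,\qquad \mathrm{Ent}(\lambda_i)\le\frac1r\ln\frac1p.\tag{5}$$

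The conditional density of $L_i$ is

$$\mu_i(z_1,\dots,z_t)=1+\frac\theta t\sum_{j=1}^t\big(T\lambda_i(z_j)-1\big),$$

and the $i$th term on the right of (4) is $\mathbb E_{f,w}\mathrm{Ent}(\mu_i)$. We distinguish two cases.

Suppose that $p\ge1/K$, and let $A=\{\lambda_i>2\}$. By (3) and (5), the measure of $A$ is at most $3\,\mathrm{Ent}(\lambda_i)\le(3\ln K)/r$. The function $(\lambda_i-1)1_{A^c}$ has squared norm at most $3\,\mathrm{Ent}(\lambda_i)$, while $0\le(\lambda_i-1)1_A\le K1_A$. Since $T$ is a contraction with nonnegative entries,

$$\mathrm{Ent}(\mu_i)\le\|\mu_i-1\|^2=\frac{\theta^2}{t}\|T(\lambda_i-1)\|^2\le\frac{6\theta^2}{t}\mathrm{Ent}(\lambda_i)+\frac{2K^2\gamma}{r}.$$

Suppose instead that $p<1/K$. Data processing and (5) give $\mathrm{Ent}(\mu_i)\le\ln(1/p)/r$. For each $w$, such values of $f$ contribute at most

$$\frac1r\sum_{f:\,p<1/K}p\ln\frac1p\le\frac{N\ln K}{Kr}$$

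to the conditional expectation, because $p\ln(1/p)$ increases on $(0,1/e)$.

There are fewer than $Cr$ indices $i$. Since the $W_i$ are unconditionally independent,

$$\sum_i\mathbb E\,\mathrm{Ent}(\lambda_i)=\sum_iI(F;W_i\mid W_{<i})\le H(F)\le\ln N.$$

Summing the two cases and dividing by $\ln2$ proves the lemma. ∎

We now turn to lower bounds. Discard outcomes of probability zero. Call Euclidean vectors $u(y)$ *feasible* if

$$\|u(y)\|\le1\ \text{ for all }y,\qquad \mathbb E\langle u(Y),v\rangle^2\le\|v\|^2/k\ \text{ for all }v.$$

Their *value* is $\sigma=\mathbb E\|w(X)\|^2$, where

$$w(x)=\mathbb E[u(Y)\mid X=x]-\bar u,\qquad \bar u=\mathbb E\,u(Y).$$

**Lemma 2.2** *There are feasible vectors with $\sigma\ge(2^{\mathrm{OPT}_k}-2)/(2k)$.*

*Proof.* Let $F$ be the output of an optimal deterministic quantizer. Put $p_j=\Pr(F=j)$ and $p_j(x)=\Pr(F=j\mid X=x)$. For $y$ in class $j$, let $u(y)=e_j/\sqrt{1+kp_j}$, where the $e_j$ are orthonormal. These vectors are feasible because $p_j/(1+kp_j)\le1/k$. Their value is

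$$\sigma=\sum_j\frac{\mathrm{Var}\,p_j(X)}{1+kp_j}.$$

The numbers $\nu_j=(1+kp_j)/(2k)$ form a probability distribution, and $\nu_j\ge p_j/2$. Nonnegativity of relative entropy and Jensen's inequality give

$$\mathrm{OPT}_k\le\mathbb E\lg\frac{p_F(X)}{\nu_F}\le\lg\sum_j\frac{\mathrm{Var}\,p_j(X)+p_j^2}{\nu_j}\le\lg(2k\sigma+2).\qquad∎$$

To recover a quantizer from vectors, we use the rounding rule of Frieze and Jerrum [12].

**Lemma 2.3** *There is an absolute constant $k_0$ such that, for $k\ge k_0$, feasible vectors of value $\sigma$ can be rounded to a random map $f$ into $k$ classes with $\mathbb E_f\,I(X;f(Y))\ge(\sigma\lg k)/10$.*

*Proof.* Add one coordinate to extend each $u(y)$ to a unit vector $\hat u(y)$, and extend $w(x)$ by zero. Draw independent standard Gaussian vectors $g_1,\dots,g_k$, and put

$$f(y)=\arg\max_j\langle g_j,\hat u(y)\rangle.$$

For fixed $y$, the vector $g_{f(y)}$ is distributed as $Z\hat u(y)+g^\perp$. Here $Z$ is the maximum of $k$ independent standard normal variables, and $g^\perp$ is an independent standard Gaussian on the orthogonal complement of $\hat u(y)$.

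Work in nats. Let $\beta=\sqrt{\ln k}/8$, and let $Y'$ be an independent copy of $Y$. The variational formula for relative entropy, applied for each value of $X$, gives

$$I(X;f(Y))\ge\beta\,\mathbb E\langle g_{f(Y)},w(X)\rangle-\mathbb E_X\ln\mathbb E_{Y'}\,e^{\beta\langle g_{f(Y')},w(X)\rangle}.\tag{6}$$

We average over the Gaussians. Since $\mathbb E\,w(X)=0$, the first term becomes $\beta\sigma\,\mathbb EZ$.

For the second term, fix $w=w(x)$ and put $a=\langle u(Y'),w\rangle$. Then $|a|\le2$ and $\mathbb Ea^2\le\|w\|^2/k$. We apply Jensen's inequality, followed by $\ln z\le z-1$ and $e^s\le1+s+s^2e^{|s|}/2$. The averaged logarithm in (6) is at most

$$\frac{\beta^2\|w\|^2}{2}+\ln\mathbb E\,e^{\beta Za}\le\frac{\beta^2\|w\|^2}{2}+\beta\langle\bar u,w\rangle\,\mathbb EZ+\frac{\beta^2\|w\|^2}{2k}\,\mathbb E\big[Z^2e^{2\beta|Z|}\big].$$

Put $s=2\beta+1$, so that $2s^2\le(\ln k)/4+4$. For large $k$,

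$$\mathbb E\big[Z^2e^{2\beta|Z|}\big]\le\mathbb E\,e^{s|Z|}\le\big(\mathbb E\,e^{4s|Z|}\big)^{1/4}\le(2k)^{1/4}e^{2s^2}\le2^{1/4}e^4\sqrt k\le k.$$

The term containing $\langle\bar u,w(X)\rangle$ has mean zero. Hence the quantity subtracted in (6) has mean at most $\beta^2\sigma$. Since $\mathbb EZ\sim\sqrt{2\ln k}$, we have $\mathbb EZ\ge\sqrt{\ln k}$ for large $k$. The expected information is therefore at least $(\frac18-\frac1{64})\sigma\ln k\ge(\sigma\ln k)/10$ nats. ∎

### 2.2 Gap Problems for Quantization

We consider two gap versions of the decision problems in [14]. In both, $k$, $N$, $a$ and $b$ are constants, and the case of interest is $a>b$.

**GAP-QUANT$(k,N,a,b)$:** Distinguish distributions with $\mathrm{OPT}_k\ge a$ from those with $\mathrm{OPT}_N\le b$.

**JOINT-GAP-QUANT$(k,N,a,b)$:** Distinguish distributions having a joint quantization with $I(X_k;Y_k)\ge a$ from those with $\mathrm{OPT}_N\le b$.

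By (2), the second alternative also bounds $I(X_M;Y_N)$ for every $M$.

Let $P$ be the random walk matrix of a regular graph on a vertex set $V$. For $S\subseteq V$, let $\Phi(S)$ be the probability that one step from a uniform vertex of $S$ leaves $S$.

**SSE$(\eta,\delta)$:** Distinguish graphs in which some set of measure $\delta$ has $\Phi\le\eta$ (yes instances) from graphs in which every set of measure $\delta$ has $\Phi\ge1-\eta$ (no instances).

The *SSE Hypothesis* of Raghavendra and Steurer [16] states that for every $\eta>0$ there is a $\delta>0$ for which SSE$(\eta,\delta)$ is NP-hard. We call a problem *SSE-hard* if, for some $\eta>0$ and every fixed $\delta$, SSE$(\eta,\delta)$ reduces to it in polynomial time. Such a problem is NP-hard under the hypothesis. As usual, $\delta|V|$ is an integer. Setting aside graphs of bounded size, we assume that it is at least $2$.

We need the following standard consequence of expansion.

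**Lemma 2.4** *Let $\eta\le1\le\Lambda$. In a no instance of SSE$(\eta,\delta)$, every $B\subseteq V$ of measure at most $\Lambda\delta$ satisfies $\|P1_B\|^2\le9\Lambda^2\eta^{1/3}\delta$.*

*Proof.* We first show that every such $B$ satisfies

$$\langle1_B,P1_B\rangle\le2\Lambda^2\eta\delta.\tag{7}$$

By enlarging $B$, we may assume that its measure is at least $\delta$. A random subset $S\subseteq B$ of measure $\delta$ contains any given one or two points of $B$ with probability at least $1/(2\Lambda^2)$. Every such $S$ has $\langle1_S,P1_S\rangle\le\eta\delta$. Averaging gives (7).

Now put $\tau=\eta^{1/3}$ and $B'=\{P1_B>\tau\}$. By Markov's inequality, $B\cup B'$ has measure at most $2\Lambda\delta/\tau$. Applying (7) to this union, with $2\Lambda/\tau$ in place of $\Lambda$, gives

$$\|P1_B\|^2\le\tau\Lambda\delta+\langle1_{B'},P1_B\rangle\le\tau\Lambda\delta+8\Lambda^2\eta\delta/\tau^2\le9\Lambda^2\eta^{1/3}\delta.\qquad∎$$

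The main reduction uses randomly permuted tuples of $\Theta(1/\delta)$ labelled vertices, a device due to Raghavendra, Steurer and Tulsiani [16, 17]. Here each transmitted item is also hidden in a list of length $t$. This costs the intended quantizer about $\lg t$ bits, whereas it *divides* the bound of Lemma 2.1 by $t$.

**Theorem 2.5** *Fix integers $k,N\ge2$ and $\varepsilon>0$. The following problems are SSE-hard, even when both marginals are uniform.*

*(a) For every fixed integer $t\ge1$, GAP-QUANT$(k,N,a,b)$ with*

$$a=\lg k-\lg t-4,\qquad b=\frac6t\lg N+\varepsilon.$$

*(b) For every fixed rational $\theta\in(0,1]$, JOINT-GAP-QUANT$(k,N,a,b)$ with*

$$a=\frac\theta5\lg k-1,\qquad b=6\theta^2\lg N+\varepsilon.$$

*Proof.* Take $\theta=1$ in (a) and $t=1$ in (b). Choose the remaining constants in the following order.

- Put $C=\max\{100,\lceil6\lg k\rceil\}$ and $Q=C^2$.
- Choose $K\ge3$ with $CN(\ln K)/K\le\varepsilon/4$, and put $\Lambda=3Qk\ln K$.
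- Choose $0<\eta\le1/C$ so small that $\gamma=18\Lambda^2\eta^{1/3}$ satisfies $2CK^2\gamma\le\varepsilon/4$.

None of these depends on $\delta$. Given an instance of SSE$(\eta,\delta)$, let $r=\lceil1/\delta\rceil$, so that $1\le r\delta<2$.

An item is a triple in $\Omega=V\times[Q]\times[k]$, consisting of a *vertex*, a *color* and a *label*. The matrix $T$ moves the vertex according to $P$ and keeps the color and label. The reduction outputs the distribution of $(X,Y)$ defined in Section 2.1. Since $R$ and $t$ are constants, its table is computable in polynomial time.

*No instances.* Let $A\subseteq\Omega$ have measure at most $(3\ln K)/r$. For each color and label, the corresponding slice of $A$ has measure at most $\Lambda\delta$ in $V$. Averaging Lemma 2.4 over the slices gives

$$\|T1_A\|^2\le9\Lambda^2\eta^{1/3}\delta\le\gamma/r.$$

Lemma 2.1 now yields $\mathrm{OPT}_N\le(6\theta^2/t)\lg N+\varepsilon$, as required in both parts.

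*Yes instances.* Let $S$ have measure $\delta$ and $\Phi(S)\le\eta$. Call an item *marked* if its vertex lies in $S$. From a sequence of items, *select* the marked item of least color, breaking ties by position. If none is marked, select the first item.

Let $F$ be the label of the item selected from $Y$. Selection ignores labels, so $F$ is uniform on $[k]$.

For (a), let $\mathcal E$ be the event that the selected item is marked, has a copy in $X$, and this copy is marked. There are three ways for $\mathcal E$ to fail.

- No item of $Y$ is marked. This has probability $(1-\delta)^R\le e^{-C}$.
- The reordering sends the selected item to one of the last $r$ positions. This has probability $1/C$.
- The selected item is marked but its copy is not. Given all colors and the set of marked positions, the selected vertex is uniform in $S$, so this has probability at most $\eta$.

Thus $\Pr(\mathcal E^c)\le3/C$.

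Sort the marked entries of $X$ by color and then by position. On $\mathcal E$, let $J\ge1$ be the rank of the copy of the selected item. Off $\mathcal E$, put $J=0$. When $J\ge1$, the pair $(X,J)$ determines $F$. Therefore

$$H(F\mid X)\le H(J)+\frac3C\lg k\le H(J)+\frac12.$$

If an entry of color $c$ is counted in the rank $J$, then it is marked, and $Y$ has no marked item of color below $c$. Each fixed entry of $L_i$ is uniform and independent of the $R-1$ items $W_j$ with $j\ne i$. Hence

$$\mathbb EJ\le tR\sum_{c=1}^Q\frac\delta Q\Big(1-\frac{(c-1)\delta}{Q}\Big)^{R-1}\le tR\Big(\frac\delta Q+\int_0^1(1-z)^{R-1}\,dz\Big)\le2t.$$

A nonnegative integer variable of mean at most $m$ has entropy at most $\lg(e(m+1))$, by comparison with the geometric distribution. So $H(J)\le\lg(3et)<\lg t+3.1$, and $I(X;F)\ge\lg k-\lg t-4$.

For (b), $X$ is itself a sequence of items. Let $F'$ be the label selected from $X$. For $i\le R-r$ and $c\in[Q]$, consider the event that both of the following hold.

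- $L_i$ is the copy of $W_i$, and both are marked and of color $c$.
- No $W_j$ or $L_j$ with $j\ne i$ is marked and of color at most $c$.

These events are disjoint for distinct $(i,c)$, and each implies $F=F'$. Put $h=R\delta/Q$, so that $h\le1/50$ and $hQ\ge1$. The first condition has probability at least $\theta(1-\eta)\delta/Q$. The second is independent of it, and has probability at least $1-2hc$ by a union bound. It follows that

$$\Pr(F=F')\ge\theta(1-\eta)\Big(1-\frac1C\Big)\sum_{c=1}^Qh\max\{0,1-2hc\}\ge0.99^2\,\theta\int_h^{1/2}(1-2z)\,dz\ge\frac\theta5.$$

Fano's inequality gives $I(F';F)\ge(\theta/5)\lg k-1$. ∎

Part (a) is matched by an algorithm, which needs no hypothesis.

**Theorem 2.6** *There is a randomized algorithm, polynomial in the input size and in $k$, with the following guarantee. If $k\ge k_0$ and $\mathrm{OPT}_k\ge2$, it returns a quantizer with $k$ classes whose expected information is at least*

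$$\frac{2^{\mathrm{OPT}_k}}{50k}\lg k.$$

*Proof.* In terms of the Gram matrix $G$ of the vectors $u(y)$, feasibility means

$$0\preceq G\preceq\mathrm{diag}\big(1/(kp(y))\big),\qquad G_{yy}\le1.$$

The value $\sigma$ is linear in $G$. Maximizing it is thus a bounded semidefinite program, and the identity matrix divided by $2k$ is an interior point.

By Lemma 2.2, the optimum is at least $2^{\mathrm{OPT}_k}/(4k)\ge1/k$. Lemma 2.3 then gives the stated bound with $40$ in place of $50$. The slack absorbs the errors from solving the program and sampling the Gaussians to finite precision. ∎

**Corollary 2.7** *Fix $k\ge2$. The hardness assertions below assume the SSE Hypothesis, and the algorithmic assertions assume $k\ge k_0$.*

*(i) For fixed $0<\varepsilon\le1$, it is NP-hard to distinguish $\mathrm{OPT}_k\ge\lg k-\lg\lg k-\lg(1/\varepsilon)-8$ from $\mathrm{OPT}_k\le\varepsilon$.*

*(ii) One-sided quantization is NP-hard to approximate within $\lg k-\lg\lg k-8$ bits, whenever this number is positive. Randomized polynomial time achieves expected error at most $\lg k-\lg\lg k+5$.*

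*(iii) Let $4\le\Delta\le\lg k-2$. If $\mathrm{OPT}_k\ge\lg k-\Delta$, randomized polynomial time attains $\frac1{50}2^{-\Delta}\lg k$ bits in expectation. It is NP-hard to distinguish such instances from those with $\mathrm{OPT}_k\le200\cdot2^{-\Delta}\lg k$.*

*Proof.* The hardness assertions follow from Theorem 2.5(a) with $N=k$.

- For (i), take $t=\lceil12(\lg k)/\varepsilon\rceil\le13(\lg k)/\varepsilon$ and error term $\varepsilon/2$.
- For (ii), take $t=\lceil6\lg k\rceil\le7\lg k$ and error term $0.1$. Then $a-b>\lg k-\lg\lg k-7.95$.
- For (iii), take $t=\lfloor2^{\Delta-4}\rfloor\ge2^{\Delta-5}$ and error term $2^{-\Delta}$.

The algorithmic part of (iii) is Theorem 2.6. For (ii), the case $\mathrm{OPT}_k<2$ is trivial. Otherwise put $z=2^{\mathrm{OPT}_k}(\lg k)/(50k)$. The expected error is at most

$$\mathrm{OPT}_k-z=\lg k-\lg\lg k+\lg50+(\lg z-z),$$

and $\lg z-z<-0.9$ for all $z>0$. ∎

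These hardness results also exclude guarantees in expectation unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Indeed, the information of a quantizer lies in $[0,\lg k]$ and can be evaluated to any fixed precision, so one can repeat the algorithm and keep the best output.

**Corollary 2.8** *Assume the SSE Hypothesis. Fix $M,N\ge2$ and let $k=\min\{M,N\}$. Joint quantization into $M$ and $N$ classes is NP-hard to approximate within $(\lg k)/600-2$ bits, whenever this number is positive.*

*Proof.* Exchanging $X$ and $Y$ if necessary, assume that $N=k$. Apply Theorem 2.5(b) with $\theta=1/60$ and $\varepsilon=1/2$. Yes instances attain $(\lg k)/300-1$ bits, leaving $M-k$ classes unused. By (2), no instances attain at most $(\lg k)/600+1/2$ bits. ∎

### 2.3 Hardness without the Expansion Hypothesis

The PCP theorem alone gives an unbounded multiplicative gap, already for two classes. The proof follows the scheme of Briët, Regev and Saket [4]: consistency is imposed by a linear operator, and an embedding separates basis vectors from spread-out vectors. The amplification step adapts the argument of Dinur and Steurer [10] for expanding projection games. The intermediate quadratic ratio problem is a variant of the one studied in [2]. Notation in this subsection is local, and norms are unnormalized.

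**Theorem 2.9** *There is an absolute constant $c$ with the following property. From a 3SAT instance of size $m\ge2$ and an integer $L\ge1$, one can compute in time $m^{O(L)}$ a distribution on $n\times n$ outcomes such that, with $s=1/(48n^2)$:*

- *if the instance is satisfiable, some joint quantization has $I(X_2;Y_2)\ge s$;*
- *otherwise, all quantizations satisfy $I(X;Y_N)\le cNs/L$ and $I(X_M;Y_N)\le cMNs/L^2$.*

*In particular, for all fixed $M,N\ge2$, both problems are NP-hard to approximate within any constant factor.*

*Proof.* By Feige's form of the PCP theorem [11], we may assume the following, for an absolute constant $0<\eta<1$. There are $m$ clauses, each on three distinct variables, and every variable occurs in five clauses. The formula is either satisfiable, or every assignment violates at least $\eta m$ clauses.

*Step 1: a consistency matrix.* Index coordinates by pairs $(q,a)$, where $a$ is one of the seven satisfying assignments of clause $q$. Let $e_q$ be the indicator of the coordinates of $q$. For a variable $v$ of $q$, let $e_{q,v,b}$ indicate those that give $v$ the value $b$, and put $e_{v,b}=\sum_{q\ni v}e_{q,v,b}$. Define

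$$D=\frac16\sum e_{q,v,b}e_{q,v,b}^\top+\frac12\sum e_qe_q^\top,\qquad K_0=\frac1{15}\sum e_{v,b}e_{v,b}^\top,$$

$$K=\frac12\Big(K_0+\frac{\mathbf 1\mathbf 1^\top}{m}\Big),\qquad B=\mathrm{Id}-\frac{D-K}{7}.$$

Cauchy–Schwarz gives $0\preceq K\preceq D\preceq7\,\mathrm{Id}$, so $0\preceq B\preceq\mathrm{Id}$. The indicator $x$ of a satisfying assignment has $x^\top Dx=x^\top Kx=m$, so $Bx=x$.

Suppose now that the formula is unsatisfiable. Let $x$ indicate any choice of one $a$ for each clause. At least $\eta m/5$ variables receive inconsistent values, and each lowers $\sum_b\langle e_{v,b},x\rangle^2$ from $25$ to at most $17$. Hence $x^\top K_0x\le(1-\eta/10)m$. By convexity, this also holds when every block $x_q$ is a probability vector.

Write $(\Pi f)(q)=\sum_af(q,a)$. For $f\ge0$, each of $f^\top f$, $f^\top Df$ and $f^\top K_0f$ is at most $\|\Pi f\|^2$. We claim that

$$f^\top Kf\le(1-\kappa)\|\Pi f\|^2,\qquad\kappa=\eta^2/3200.\tag{8}$$

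Scale $f$ so that $\|\Pi f\|^2=m$, and write $f_q=s_qx_q$ with each $x_q$ a probability vector. Let $\mu$ be the mean of the $s_q$, and let $\tau=\sqrt{1-\mu^2}$. Splitting $s_q=\mu+(s_q-\mu)$ and using the triangle inequality gives

$$(f^\top K_0f)^{1/2}\le\sqrt m\,(1-\eta/20+\tau).$$

If $\tau\le\eta/40$, this yields $f^\top Kf\le(1-\eta/80)m$. Otherwise $f^\top Kf\le(1+\mu^2)m/2\le(1-\kappa)m$. This proves (8).

*Step 2: amplification.* Put $\rho=1-\kappa/7$. Choose $d=O(L)$ with $d\ge L$ and $\rho^d\le2^{-L}$, and let $H=B^{\otimes d}$. From now on, $q$ and $a$ denote $d$-tuples.

Since $D$ has unit diagonal, the matrix $B'=(5\,\mathrm{Id}+D+K)/7$ bounds $B$ entrywise in absolute value. Also $B'=\Gamma^\top\Gamma$ for a matrix $\Gamma$ with nonnegative entries. In the unsatisfiable case, (8) gives $\|\Gamma f\|^2\le\rho\|\Pi f\|^2$ for $f\ge0$. Both $\Gamma$ and $\Pi$ preserve nonnegativity, so this inequality applies to one tensor factor at a time. Thus every real vector $y$ satisfies

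$$y^\top Hy\le\big\|\Gamma^{\otimes d}|y|\big\|^2\le\rho^d\sum_q\|y_q\|_1^2.$$

Let $x=H^{1/2}w$ with $\|w\|=1$, and form $y$ by keeping one entry of largest absolute value in each block of $x$. Then $\|y\|^2=\langle H^{1/2}y,w\rangle\le\rho^{d/2}\|y\|$. Consequently

$$\sum_q\big(\|x_q\|^2+2^L\|x_q\|_\infty^2\big)\le2.\tag{9}$$

*Step 3: an embedding at $L$ scales.* Identify the $7^d$ values of $a$ with distinct elements of the field $\mathbb F$ of order $2^{3d}$. For $1\le j\le L$, choose $\gamma_j:\mathbb F\to\{0,\pm1\}$ taking each of $\pm1$ on a fraction $2^{-j-1}$ of $\mathbb F$.

There are $p=|\mathbb F|^4$ polynomials $h$ of degree at most three. Let $G$ have $2^j$ copies of the row $(\gamma_j(h(a)))_a$ for every $j$ and $h$. The values of a random $h$ are four-wise independent. In particular, $G^\top G=Lp\,\mathrm{Id}$ and $G^\top\mathbf 1=0$.

For a vector $z$, put $\zeta^2=\|z\|^2+2^L\|z\|_\infty^2$. Summing over the rows of scale $j$,

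$$\sum(Gz)^2\le p\zeta^2,\qquad\sum(Gz)^4\le p\big(3\cdot2^{-j}\|z\|^4+\|z\|_4^4\big)\le4p\,2^{-j}\zeta^4.$$

Let $\phi$ have entries in $[0,1]$, write $|\phi|$ for their sum, and put $\alpha=|\phi|/p$. Use Cauchy–Schwarz on the scales with $2^j\le\alpha$, and Hölder's inequality on the others. This gives

$$|\langle\phi,Gz\rangle|\le p\zeta\Big(\sum_{2^j\le\alpha}2^{j/2}+\sqrt2\,\alpha^{3/4}\sum_{2^j>\alpha}2^{-j/4}\Big)\le13\,\zeta\sqrt{p|\phi|}.\tag{10}$$

Let $\hat G$ apply $G$ to each block $q$, and set $A=\hat GH\hat G^\top/(Lp)$. This rational matrix has order $n=m^{O(L)}$ and satisfies $0\preceq A\preceq\mathrm{Id}$ and $A\mathbf 1=0$. In the unsatisfiable case, (9), (10) and Cauchy–Schwarz over the blocks give

$$\phi^\top A\phi=\frac1{Lp}\max_{\|w\|=1}\langle\phi,\hat GH^{1/2}w\rangle^2\le\frac{338}{L}|\phi|\qquad\text{for all }\phi\in[0,1]^n.\tag{11}$$

In the satisfiable case, let $x$ indicate a satisfying assignment and put $\xi=\hat Gx^{\otimes d}$. This nonzero vector has entries in $\{0,\pm1\}$, sums to zero, and satisfies $A\xi=\xi$. So $S=\{\xi=1\}$ satisfies

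$$1_S^\top A1_S\ge\langle1_S,\xi\rangle^2/\|\xi\|^2=|S|/2.\tag{12}$$

*Step 4: the distribution.* Give the pair $(x,y)$ probability $(1+A_{xy}/2)/n^2$. Since $|A_{xy}|\le1$ and $A\mathbf 1=0$, this is a distribution with uniform marginals.

Describe the nonempty classes of two quantizers by their membership vectors $\phi_i,\phi'_j\in[0,1]^n$. After quantization, the ratio of joint to product probabilities still lies in $[\frac12,\frac32]$. By (3), the information in nats lies between $\chi/3$ and $\chi$, where

$$\chi=\frac1{4n^2}\sum_{i,j}\frac{(\phi_i^\top A\phi'_j)^2}{|\phi_i|\,|\phi'_j|}.$$

In the satisfiable case, use $S$ and its complement on both sides. By (12), $\chi\ge1/(16n^2)$, so the information is at least $s$.

In the unsatisfiable case, (11) and Cauchy–Schwarz for the form $A$ bound each summand by $(338/L)^2$. For a one-sided quantization, the $\phi_i$ are the standard basis vectors. The sum is then $\sum_j\|A\phi'_j\|^2/|\phi'_j|$, which is at most $338N/L$ because $A^2\preceq A$. These are the stated bounds. The last assertion of the theorem follows from (2) by taking $L$ to be a large constant. ∎

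## 3 Discussion

Under the SSE Hypothesis, the hardness found in [14] extends across almost the whole range from $0$ to $\lg k$ bits for one-sided quantization. Allowing the algorithm more classes helps little. Take $t=\lceil k^{\varepsilon}\rceil$ in Theorem 2.5(a), with $k$ large. Even when $k$ classes can retain $(1-\varepsilon)\lg k-5$ bits, it is SSE-hard to retain $\varepsilon$ bits using $\lfloor2^{k^{\varepsilon/2}}\rfloor$ classes.

Two questions remain open. First, our additive lower bounds are conditional, and the unconditional gap of Theorem 2.9 is only inverse-polynomial in absolute terms. We do not know how to substitute the recent Unique Games Theorem [15] for the SSE Hypothesis, because Lemma 2.1 requires every small set to expand. Second, for joint quantization we obtain the order of the additive threshold, $\Theta(\lg k)$, but not its leading constant.
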